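\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf The Optimal Error of Low-Rank Inverse Approximations\\ under Sampling and Sketching Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tran and Vishnoi bounded the spectral-norm error that noise causes in $A_p^{-1}$, the best rank-$p$ approximation of the inverse of an $n\times n$ positive definite matrix $A$. We determine how far their guarantee can be improved when the noise comes from Gaussian sampling or from sketching. For every spectrum $\lambda_1\ge\dots\ge\lambda_n$, every rank $p$ with $\lambda_{n-p}>\lambda_{n-p+1}$, and every number $m$ of samples, the minimax error is, up to absolute constants,
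\[
\frac1{\lambda_n}\min\Big\{1,\sqrt{\frac{r}{(m-n)_+}}\Big\}+\frac1{\lambda_{n-p}}\min\Big\{1,\sqrt{\frac{g}{(m-n)_+}}\Big\}.
\]
Here $r=\sum_i\lambda_n/\lambda_i$, and $g$ is a sum of inverse squared relative eigengaps. Thus the first $n$ samples are a fixed cost, after which the rate is dimension-free. The lower bound holds for every estimator, even one that knows all eigenvalues but one, and it extends to adaptive sketches. A rescaled truncated inverse gives the matching upper bound, with no assumption on the norm of the noise. For a linear spectrum, relative accuracy $\epsilon$ takes $n+\Theta(\epsilon^{-2}\log n)$ samples, whereas the Tran--Vishnoi bound asks for order $\epsilon^{-2}n^3$. The lower bound rests on reflections that change $A$ but leave the data unchanged.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

The flattest directions of a positive definite (PD) matrix govern the uncertainty of least-squares estimates and the slow modes of iterative solvers. If $A=\sum_i\lambda_iu_iu_i^\top$ with $\lambda_1\ge\dots\ge\lambda_n>0$, they are recorded by the truncated inverse
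\[
A_p^{-1}:=\sum_{i=n-p+1}^n\lambda_i^{-1}u_iu_i^\top .
\]
Tran and Vishnoi \cite[Theorem 2.1]{TV} studied this matrix when only $\tilde A=A+E$ is available. With $\delta_{n-p}:=\lambda_{n-p}-\lambda_{n-p+1}$, they proved that
\begin{equation}\label{eq:TV}
\|(\tilde A^{-1})_p-A_p^{-1}\|\le\frac{4\|E\|}{\lambda_n^2}+\frac{5\|E\|}{\lambda_{n-p}\delta_{n-p}}
\qquad\text{if }4\|E\|\le\min\{\lambda_n,\delta_{n-p}\}.
\end{equation}
For worst-case noise, only the constants can be improved. Lowering $\lambda_n$ causes an error of at least $\|E\|/\lambda_n^2$. Rotating $A$ by an angle $\tau$ in the plane of $u_{n-p},u_{n-p+1}$ gives $\|E\|=\delta_{n-p}\sin\tau$ and an error of $\sin\tau/\lambda_{n-p+1}$.

A substantial improvement must therefore use the origin of the noise. Two of the sources that motivate \cite{TV} are sampling and sketching, where $\tilde A$ is built from $m$ random rows. This leads to the question of this paper:
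\emph{how accurately can any method recover $A_p^{-1}$ from $m$ rows?}

\paragraph{Our contributions.}
We answer this question up to absolute constants, for every spectrum, rank and sample size. The main result is a lower bound for all estimators based on Gaussian samples (Theorem~\ref{thm:lower}). It depends on the sample size only through the \emph{excess} $m-n$. Theorem~\ref{thm:upper} shows that it is attained by $(1-\frac nm)(\tilde A^{-1})_p$ whenever nontrivial accuracy is possible. In particular, if the relative eigengap is of constant order, then error $\epsilon\|A^{-1}\|$ takes
\[
m=n+\Theta\big(\mathrm{sr}(A^{-1})/\epsilon^2\big)
\]
samples, where $\mathrm{sr}(A^{-1})=\sum_i\lambda_n/\lambda_i$ is the stable rank used in \cite[Section 2]{TV}. The coefficient of $n$ is exactly one, and the second term can be of constant size. In this case \eqref{eq:TV} has the optimal order if and only if $A$ has bounded condition number. Section~\ref{sec:sketch} shows that no adaptive choice of sketching vectors beats Gaussian ones by more than a constant factor in the error.

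\paragraph{Related work.}
Koltchinskii and Lounici \cite{KL} found the order of $\|\tilde A-A\|$ for Gaussian samples, and moment bounds for $\|\tilde A^{-1}-A^{-1}\|$ were recently given in \cite{SKS}. Sharper tools for eigenspaces include relative perturbation bounds under relative rank conditions \cite{JW}, local laws for finitely many spikes \cite{BKYY}, and dimension-free deterministic equivalents in the bulk \cite{Cheng}. The rescaling of an inverse Wishart matrix is classical; see \cite{DLDM} for its role in sketching.

The closest lower bounds are those of Wahl \cite{Wahl}. They treat eigenprojections of an arbitrary spectrum in Hilbert--Schmidt norm, and extend the spiked-model bounds of \cite{CMW,VL}. These bounds on the squared error scale as $1/m$. Wahl asks for operator-norm bounds and for the threshold at which estimation becomes impossible; we obtain both for the truncated inverse. Eldan \cite{Eldan} showed that estimating one entry of $A^{-1}$ takes a number of samples proportional to $n$. The denominator $m-n-1$ is known to be optimal in least-squares regression \cite{Mourtada} and in sketch-and-solve \cite{EW}. We know of no earlier minimax lower bound for $A_p^{-1}$ at the scale $m-n$, even for $p=1$ or $p=n$. Borrowed techniques are credited where they are used.

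\section{Theoretical results}\label{sec:results}

\paragraph{Setup.}
Let $A$ be PD and let $1\le p\le n$ satisfy $\delta_{n-p}>0$, with the convention $\lambda_0=+\infty$. We observe $X\in\R^{m\times n}$ with independent $N(0,A)$ rows, and set
\[
\tilde A:=X^\top X/m,\qquad E:=\tilde A-A,\qquad \nu:=m-n .
\]
A Gaussian sketch of any matrix $M$ with $M^\top M=A$ has the same law as $X$. The two spectral parameters are
\[
r:=\sum_{i=1}^n\frac{\lambda_n}{\lambda_i},\qquad
g:=\sum_{i\le n-p}\frac{\lambda_i\lambda_{n-p+1}}{(\lambda_i-\lambda_{n-p+1})^2}+\sum_{i>n-p}\frac{\lambda_i\lambda_{n-p}}{(\lambda_{n-p}-\lambda_i)^2},
\]
with $g:=0$ if $p=n$. Define
\[
\rho_\nu:=\frac1{\lambda_n}\min\Big\{1,\sqrt{\frac r\nu}\Big\}+\frac1{\lambda_{n-p}}\min\Big\{1,\sqrt{\frac g\nu}\Big\},
\]
where both minima are read as $1$ if $\nu\le0$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

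\paragraph{Goal and baseline.}
A lower bound for all estimators needs a class of matrices, and we use a small one. Let $\cC$ be the set of PD matrices $A'$, with arbitrary eigenvectors, whose ordered eigenvalues satisfy
\[
\lambda_i'=\lambda_i\quad(i\le n-p),\qquad \lambda_i/2\le\lambda_i'\le\lambda_i\quad(i>n-p).
\]
Our goal is to find the minimax error
\[
\cR_\nu:=\inf_\Psi\ \sup_{A'\in\cC}\ \E_{A'}\big\|\Psi(X)-(A')^{-1}_p\big\| ,
\]
where $\Psi$ ranges over all measurable matrix-valued functions of $n+\nu$ samples. Randomizing $\Psi$ does not help, since the loss is convex. For $m\ge n$ we have $\E\|E\|\asymp\sqrt{\lambda_1\tr A/m}$ by Theorem~\ref{thm:KL}. The baseline provided by \eqref{eq:TV} thus has order
\begin{equation}\label{eq:base}
\sqrt{\frac{\lambda_1\tr A}{m}}\Big(\frac1{\lambda_n^2}+\frac1{\lambda_{n-p}\delta_{n-p}}\Big).
\end{equation}

\paragraph{Main result.}
The following two theorems identify $\cR_\nu$.

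\begin{theorem}[\bf Lower bound for every estimator]\label{thm:lower}
For all $A,p$ as above and all $m\ge1$,
\[
\cR_\nu\ge c\,\rho_\nu .
\]
This remains true if $\cC$ is reduced to the matrices with $\lambda_i'=\lambda_i$ for all $i<n$.
\end{theorem}

\begin{theorem}[\bf Matching perturbation bound]\label{thm:upper}
If $\nu\ge\max\{4,r\}$, then
\[
\E\Big\|\frac{m-n}{m}\,(\tilde A^{-1})_p-A_p^{-1}\Big\|\le C\rho_\nu .
\]
\end{theorem}

The first term of $\rho_\nu$ is the cost of inversion and the second is the cost of truncation. They replace the two terms of \eqref{eq:TV}.

\begin{corollary}[\bf Minimax error and sample size]\label{cor}
We have $\cR_\nu\asymp\rho_\nu$ for every $m\ge1$. For $0<\epsilon<c$, the least sample size $m(\epsilon)$ at which $\cR_\nu\le\epsilon\|A^{-1}\|$ satisfies
\[
\frac{c\,r}{\epsilon^2}\le m(\epsilon)-n\le\frac C{\epsilon^2}\Big(r+\frac{\lambda_n^2}{\lambda_{n-p}^2}\,g\Big).
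\]
If $\epsilon<c\lambda_n/\lambda_{n-p}$, the right-hand side is the exact order of $m(\epsilon)-n$.
\end{corollary}

\begin{proof}
On $\cC$, the quantities $1/\lambda_n$ and $r$ are at most twice their values at $A$. The quantity $g$ is at most its value at $A$, because $x/(x-1)^2$ decreases for $x>1$. So Theorem~\ref{thm:upper} gives $\cR_\nu\le C\rho_\nu$ for $\nu\ge4r$. For $\nu<4r$, the estimator $\Psi=0$ has error at most $2/\lambda_n\le4\rho_\nu$. The remaining claims follow by solving for $\nu$.
\end{proof}

\paragraph{Comparison to the Tran--Vishnoi bound.}
Suppose that $\lambda_{n-p}\ge2\lambda_{n-p+1}$ and $m\ge2n$. The first terms then dominate both in \eqref{eq:base} and in $\rho_\nu$; see \eqref{eq:wide}. The baseline exceeds the optimum by a factor of order
\[
\sqrt{\lambda_1\tr A/(\lambda_n^2r)}\in[\kappa^{1/2},\kappa^{3/2}],\qquad\kappa:=\lambda_1/\lambda_n .
\]

As an example, take the spectrum $\{1,2,\dots,n\}$, an idealization of the harmonic oscillator tested in \cite{TV}. Here $r\asymp\log n$. For $p<n$ we have $\lambda_{n-p}=p+1$ and $g\le C(p^2+p\log n)$. Hence, for every $p$,
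\[
m(\epsilon)=n+\Theta(\epsilon^{-2}\log n).
\]
The baseline reaches accuracy $\epsilon$ only at $m\asymp\epsilon^{-2}n^3$. Its hypothesis, which the refinement \cite[Theorem 5.2]{TV} shares, already needs order $n^3$ samples. At $m=n+\lceil\log^2n\rceil$ the noise has norm of order $n$ while $\lambda_n=\delta_{n-p}=1$, and yet the error in Theorem~\ref{thm:upper} tends to zero.

\paragraph{Comparison to earlier lower bounds.}
For the same spectrum and $p=1$, the lower bound of \cite[Theorem 1]{Wahl} on the squared error in $u_nu_n^\top$ is $O((\log n)/m)$. The same is true after halving $\lambda_n$. For that spectrum, Lemma~\ref{lem:L1} gives order $(\log n)/(m-n)$ once $m-n\ge C\log n$. This is larger by a factor of up to order $n/\log n$.

\begin{remark}[\bf The rescaling is needed]
For $\nu\ge2$ we have $\E\tilde A^{-1}=\frac m{\nu-1}A^{-1}$. Comparing norms gives $\E\|(\tilde A^{-1})_p-A_p^{-1}\|\ge\frac{n+1}{\nu-1}\|A^{-1}\|$. No analysis of the unscaled matrix in \eqref{eq:TV} can therefore certify relative accuracy $\epsilon$ with fewer than $n/\epsilon$ samples.
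\end{remark}

\section{Proof overview}\label{sec:overview}

The proof has four steps. First, we show that the rescaled inverse behaves like a covariance matrix of about $\nu$ samples from $N(0,A^{-1})$. Second, we locate its resolvent near the eigengap. Third, we turn its fluctuations into a lower bound for all estimators. Fourth, we bound the same fluctuations from above. This section derives both theorems from a series of lemmas. The lemmas not proved here are proved in Sections~\ref{sec:wishart} and~\ref{sec:lowerproofs}, and the external results we use are stated in Appendix~\ref{app}.

We work in an eigenbasis of $A$ and write
\[
B:=A^{-1}=\Diag(\beta_1,\dots,\beta_n),\qquad \beta_i:=1/\lambda_{n+1-i},\qquad B_p:=A_p^{-1}.
\]
For $\nu\ge1$, set
\[
S:=\nu(X^\top X)^{-1}=\frac\nu m\tilde A^{-1},\qquad \Delta:=\|S-B\|,\qquad \sigma:=\beta_1\sqrt{\frac r\nu}=\sqrt{\frac{\beta_1\tr B}{\nu}} .
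\]
Almost surely $S$ has distinct eigenvalues $s_1>\dots>s_n>0$. Let $P$ and $\tilde P$ be the projections onto the top $p$ eigenvectors of $B$ and of $S$.

\paragraph{Step 1: Representing $S$ as a weighted covariance matrix.}
The corners of an inverse Wishart matrix are inverse Wishart with the same excess $\nu$ \cite{Dawid}. We may therefore embed $S$ in a very large matrix, whose eigenvector entries are nearly independent Gaussians. The next lemma is a real, finite form of the ergodic decomposition in \cite{OV,Assiotis}, together with the bounds on the weights that we need.

\begin{lemma}\label{lem:rep}
Let $\nu\ge4$. For each $N\ge\max\{n,\nu\}$ there is a random diagonal PD matrix $T\in\R^{N\times N}$ with
\[
\E\|T\|^2\le C/\nu^2,\qquad\E(\tr T-1)^2\le C/\nu
\]
and the following property. Let $\Gamma\in\R^{N\times n}$ be standard Gaussian and independent of $T$, and put $S_N:=B^{1/2}\Gamma^\top T\Gamma B^{1/2}$. Then $\E\Phi(S_N)\to\E\Phi(S)$ as $N\to\infty$, for every continuous $\Phi$ of at most quadratic growth.
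\end{lemma}

\begin{lemma}\label{lem:conc}
If $\nu\ge\max\{4,r\}$, then $\E\Delta^2\le C\sigma^2$.
\end{lemma}

\paragraph{Step 2: Locating the resolvent near a narrow gap.}
Both theorems are invariant under scaling. When $p<n$, we normalize
\[
\beta_p=1+h,\qquad\beta_{p+1}=1-h,\qquad d_i:=\beta_i-1 .
\]
Then $0<h<1$, $\beta_1>1$, and
\[
g=\sum_{j>p}\frac{\beta_p\beta_j}{(\beta_p-\beta_j)^2}+\sum_{i\le p}\frac{\beta_i\beta_{p+1}}{(\beta_i-\beta_{p+1})^2}.
\]
If $h>1/8$, every denominator exceeds $1/16$, so
\begin{equation}\label{eq:wide}
g\le32\tr B\le32\beta_1^2r .
\end{equation}
If $h\le1/8$, the denominator of the term with index $i$ lies between $d_i^2$ and $4d_i^2$. In this case we put $\alpha:=\frac1\nu\sum_i\beta_i/d_i^2+\sigma^2$ and note that
\begin{equation}\label{eq:narrow}
\frac15\sum_i\frac{\beta_i}{d_i^2}\le g\le2\sum_i\frac{\beta_i}{d_i^2},\qquad
\frac1{\nu h^2}\le\alpha,\qquad \frac r\nu\le\frac{\tr B}\nu\le\sigma^2\le\alpha .
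\end{equation}
The main case is
\begin{equation}\label{eq:N}
p<n,\qquad h\le1/8,\qquad\alpha\le c_0,\tag{N}
\end{equation}
where $c_0$ is a sufficiently small absolute constant. It implies $\nu\ge\max\{4,r\}$. We call an index $i$ \emph{near} if $|d_i|\le1/4$.

The noise can move the gap by much more than its width, so we must follow it. Define
\[
\theta(\omega):=1+\frac1\nu\sum_i\frac{\beta_i}{\beta_i-\omega},\qquad x_0:=\frac1{\theta(1)},\qquad z_t:=\frac{1+\ii t}{\theta(1+\ii t)}\quad(h\le t\le\tfrac14).
\]
On the line $\omega\in1+\ii\R$ we have $|\beta_i-\omega|\ge|d_i|$. Using $2/|d_i|\le1+1/d_i^2$, we get
\begin{equation}\label{eq:theta}
|\theta(\omega)-1|\le\alpha,\qquad|\theta'(\omega)|\le\alpha .
\end{equation}
Thus $\omega/\theta(\omega)$ has derivative $1+O(\alpha)$ between $1$ and $1+\ii/4$, and under \eqref{eq:N},
\begin{equation}\label{eq:zt}
|x_0-1|\le C\alpha,\qquad|z_t-x_0-\ii t|\le C\alpha t .
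\end{equation}

\begin{lemma}[\bf Resolvent near the gap]\label{lem:local}
Assume \eqref{eq:N} and let $h\le t\le1/4$. Define $\omega_i(t)$ by
\[
[S(S-z_tI)^{-1}]_{ii}=\frac{\beta_i}{\beta_i-\omega_i(t)} .
\]
For every $i$ and every $0<a\le1$,
\begin{equation}\label{eq:loc1}
\Prob\big(|\omega_i(t)-1-\ii t|>at\big)\le\frac C{a^2\nu t^2}.
\end{equation}
Moreover, with $\eta(s):=\max\{|s-x_0|,h\}$,
\begin{equation}\label{eq:loc2}
\E\sum_k\frac{s_k}{\eta(s_k)^2}\le C\alpha\nu .
\end{equation}
\end{lemma}

\paragraph{Step 3: Reflections and proof completion of Theorem~\ref{thm:lower}.}
In this step and in Section~\ref{sec:lowerproofs}, $\cR_\nu$ refers to the reduced class of Theorem~\ref{thm:lower}. Exactly $2^n$ orthogonal matrices $J$ commute with $S$, namely those that flip the signs of some of its eigenvectors. Let
\[
\Xi:=\max_J\|B_pJ-JB_p\| .
\]

\begin{lemma}[\bf Reflection lemma]\label{lem:reflect}
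Let $\nu\ge1$. Every estimator has expected error at least $\frac12\E\,\Xi$ on average over the matrices $UAU^\top$, where $U$ is Haar orthogonal. Moreover, for every function $\phi:\R\to\mathbb C$,
\begin{equation}\label{eq:comm}
\|B_p\phi(S)-\phi(S)B_p\|\le2\|\phi(S)\|\,\Xi .
\end{equation}
\end{lemma}

The lemma lets us test against any function of $S$. The entries of $S$ fluctuate at the scale $\nu^{-1/2}$, while those of $\tilde A$ fluctuate at the scale $m^{-1/2}$. This is how the excess enters the lower bound. The choices $\phi(s)=s$ and $\phi(s)=s/(s-z_h)$ give the next two lemmas. The third covers the case where the eigenvectors are easy to estimate and the error comes from $\lambda_n$.

\begin{lemma}\label{lem:L1}
If $\nu\ge\max\{4,r\}$, then $\cR_\nu\ge c\beta_1\sqrt{(r-1)/\nu}$. This holds even if the estimator knows that $\lambda_n'=\lambda_n/2$.
\end{lemma}

\begin{lemma}\label{lem:L3}
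Under \eqref{eq:N}, $\cR_\nu\ge c\big(\frac1\nu\sum_{i\text{ near}}d_i^{-2}\big)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:L2}
If $r\le2$ and $\nu\ge4$, then $\cR_\nu\ge c\beta_1/\sqrt\nu$.
\end{lemma}

Lemmas~\ref{lem:L1} and~\ref{lem:L2} give $\cR_\nu\ge c\sigma$ for $\nu\ge\max\{4,r\}$. An estimator may discard samples, so $\cR_\nu$ is nonincreasing in $\nu$. Comparing smaller values of $\nu$ with $\lceil4r\rceil$, we obtain for all $\nu$ that
\[
\cR_\nu\ge c\beta_1\min\{1,\sqrt{r/\nu}\}.
\]
This proves Theorem~\ref{thm:lower} if $p=n$. By \eqref{eq:wide}, it also proves it if $h>1/8$.

Let $h\le1/8$. The number $\Lambda:=\nu\alpha$ does not depend on $\nu$, and $\Lambda\ge\max\{1,g/2\}$. If $\nu\ge\Lambda/c_0$, then \eqref{eq:N} holds. Separating the near indices gives
\[
\alpha\le\frac5{4\nu}\sum_{i\text{ near}}d_i^{-2}+17\sigma^2 .
\]
Hence Lemma~\ref{lem:L3} and the bound $\cR_\nu\ge c\sigma$ yield $\cR_\nu\ge c\sqrt{\Lambda/\nu}$. By monotonicity, $\cR_\nu\ge c\min\{1,\sqrt{\Lambda/\nu}\}$ for all $\nu$. This accounts for the second term of $\rho_\nu$ and proves Theorem~\ref{thm:lower}.

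\paragraph{Step 4: Smoothing the projection and proof completion of Theorem~\ref{thm:upper}.}
If $p=n$, the theorem follows from Lemma~\ref{lem:conc}. Let $p<n$ and $\vartheta:=\|\tilde P-P\|\le1$. The two projections have equal rank, so $\vartheta=\|\tilde PP^\perp\|=\|\tilde P^\perp P\|$. We have
\[
S\tilde P-BP=\tilde P(S-B)+\tilde P^\perp(S-B)P+\tilde PP^\perp B-S\tilde P^\perp P .
\]
Since $s_{p+1}\le\beta_{p+1}+\Delta$ by Weyl's inequality,
\begin{equation}\label{eq:det}
\|S\tilde P-B_p\|\le3\Delta+2\beta_{p+1}\vartheta .
\end{equation}
The argument of Davis and Kahan \cite{DK} gives
\[
\Delta\ge\|S\tilde PP^\perp-\tilde PP^\perp B\|\ge(s_p-\beta_{p+1})\vartheta\ge(2h-\Delta)\vartheta .
\]
Thus $\vartheta\le\Delta/h$, and Lemma~\ref{lem:conc} settles the case $h>1/8$. For $h\le1/8$ we have $\sqrt\alpha\le\sigma+\sqrt{5g/\nu}$, so it suffices to prove
\begin{equation}\label{eq:angle}
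\E\vartheta\le C\min\{1,\sqrt\alpha\}.
\end{equation}
This is trivial if $\alpha>c_0$, so assume \eqref{eq:N}. Fix a smooth nondecreasing $f$ that equals $0$ on $(-\infty,x_0-h/2]$, equals $1$ on $[x_0+h/2,\infty)$, and has $f'\le2/h$. Let $F:=f(S)$, and let $F_0$ be the diagonal part of $F$.

\begin{lemma}\label{lem:diag}
Under \eqref{eq:N}, $\Prob(\|F_0-P\|>1/8)\le C\alpha$.
\end{lemma}

\begin{lemma}\label{lem:off}
Under \eqref{eq:N}, $\E\|F-F_0\|\le C\sqrt\alpha$.
\end{lemma}

Suppose that $\|F_0-P\|\le1/8$. If also $\|F-F_0\|\le1/8$, then $f(s_p)\ge3/4$ by Weyl's inequality. Since $F$ commutes with $\tilde P$ and $F_0$ commutes with $P$,
\[
\|F-F_0\|\ge\|F\tilde PP^\perp-\tilde PP^\perp F_0\|\ge(3/4-1/8)\vartheta .
\]
So $\vartheta\le8\|F-F_0\|$. The same inequality is trivial if $\|F-F_0\|>1/8$. The two lemmas now give \eqref{eq:angle}, which proves Theorem~\ref{thm:upper}.

\paragraph{Proving the reflection lemma (Lemma~\ref{lem:reflect}).}
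Let $U$ be Haar orthogonal and independent of $X$. Given $U$, the rows of $XU^\top$ are samples from $N(0,UAU^\top)$. So the average error of $\Psi$ is
\[
e:=\E\|\Psi(XU^\top)-UB_pU^\top\| .
\]
Let $J$ attain the maximum in $\Xi$, chosen as a measurable function of $W:=X^\top X$. Write $X=\Omega W^{1/2}$, where $\Omega$ is a uniformly random matrix with orthonormal columns, independent of $W$. Since $J$ commutes with $W$, we have $XJ=(\Omega J)W^{1/2}$, which has the same law as $X$. Given $X$, the matrix $UJ$ is Haar distributed. Thus $(XJ,UJ)$ has the same law as $(X,U)$.

The two pairs produce the same data, because $(XJ)(UJ)^\top=XU^\top$. Therefore
\[
e=\E\|\Psi(XU^\top)-UJB_pJU^\top\| .
\]
Adding the two expressions for $e$ gives $2e\ge\E\|B_p-JB_pJ\|=\E\,\Xi$.

Finally, a real function of $S$ with norm at most one is a convex combination of the matrices $J$. Applying this to the real and imaginary parts of $\phi$ gives \eqref{eq:comm}. \qed

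\section{Extension of Theorem~\ref{thm:lower} to adaptive sketches}\label{sec:sketch}

A sketching algorithm need not use Gaussian vectors. We now allow any randomized algorithm that accesses $M\in\R^{\ell\times n}$ through $m$ products $v_1^\top M,\dots,v_m^\top M$, where each $v_k$ may depend on the earlier answers. Its task is to approximate $(M^\top M)^{-1}_p$.

\begin{theorem}\label{thm:sketch}
Fix $A,p,m$, and let $\ell$ be sufficiently large. Every such algorithm has expected error at least $c\rho_{m-n}$ on some $M$ with $M^\top M\in\cC$. Independent Gaussian vectors achieve expected error at most $C\rho_{m-n}$ on every such $M$.
\end{theorem}

\begin{proof}
For standard Gaussian $v$, the vector $M^\top v$ has law $N(0,M^\top M)$. So the upper bound follows from Corollary~\ref{cor}.

For the lower bound, we may assume that the $v_k$ are orthonormal, by Gram--Schmidt. All targets have norm at most $2\beta_1$. Replacing an output of norm above $4\beta_1$ by zero does not increase the error, so we may also assume that the error never exceeds $6\beta_1$.

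Take $A'\in\cC$ and $M=V(A')^{1/2}$, where $V\in\R^{\ell\times n}$ is uniformly random with orthonormal columns. Fix the random seed of the algorithm. Given the first $k$ answers, the law of $M$ is invariant under the orthogonal maps of $\R^\ell$ that fix $v_1,\dots,v_k$. By induction, the $m$ answers have the law of the first $m$ rows of $M$, whatever the seed.

By Theorem~\ref{thm:DEL}, this law is within total variation distance $o(1)$ of the law of $X/\sqrt\ell$ under $A'$, uniformly in $A'$, as $\ell\to\infty$. Feeding the rows of $X/\sqrt\ell$ to the algorithm as its answers defines a randomized estimator. Its expected error differs from that of the algorithm by at most $6\beta_1\cdot o(1)$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\section{Inverse Wishart estimations}\label{sec:wishart}

We first record three elementary facts. Write $X=GB^{-1/2}$, where $G$ is standard Gaussian with columns $\xi_1,\dots,\xi_n$. Then $S=B^{1/2}QB^{1/2}$ with $Q:=\nu(G^\top G)^{-1}$.

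\emph{Corners.} For a set $\cI$ of $k$ indices, the Schur complement formula gives $Q_{\cI\cI}=\nu(G_\cI^\top\Pi G_\cI)^{-1}$. Here $\Pi$ projects onto the orthogonal complement of the other columns, and has rank $\nu+k$. So $Q_{\cI\cI}$ has the law of $\nu(G_k^\top G_k)^{-1}$, where $G_k$ is a $(\nu+k)\times k$ standard Gaussian matrix. In particular, for $\nu\ge4$,
\begin{equation}\label{eq:Qii}
\nu/Q_{ii}\sim\chi^2_{\nu+1},\qquad\E Q_{ii}=\frac\nu{\nu-1},\qquad\E(Q_{ii}-1)^2=\frac{2\nu+3}{(\nu-1)(\nu-3)}.
\end{equation}

\emph{Anti-concentration.} Let $u,v\in\R^{\nu+2}$ be independent standard Gaussian vectors. The density of $\langle u,v\rangle$ is at most $(2\pi)^{-1/2}\E\|v\|^{-1}\le(2\pi\nu)^{-1/2}$. Hence
\begin{equation}\label{eq:anti}
\Prob\big(|\langle u,v\rangle-x|\le\sqrt\nu/10\big)\le1/10\qquad\text{for all }x\in\mathbb C .
\end{equation}
For $G_2=[u\ v]$, the off-diagonal entry of $\nu(G_2^\top G_2)^{-1}$ has modulus at least $\nu|\langle u,v\rangle|/(\|u\|^2\|v\|^2)$. Each of $\|u\|^2,\|v\|^2$ exceeds $5(\nu+2)$ with probability at most $1/5$. Thus
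\begin{equation}\label{eq:Qij}
\Prob\big(|Q_{ij}|\ge c/\sqrt\nu\big)\ge1/2\qquad(i\ne j).
\end{equation}

\emph{Averaging.} Let $k$ be a positive integer. A probability vector $(a_j)$ with all $a_j\le1/k$ is a convex combination of uniform distributions on $k$-element sets. So for i.i.d.\ $Y_j$ and convex $\varphi$,
\begin{equation}\label{eq:avg}
\E\,\varphi\Big(\sum_ja_jY_j\Big)\le\E\,\varphi\Big(\frac1k\sum_{j\le k}Y_j\Big).
\end{equation}

\subsection{Estimating the full inverse}

\paragraph{Proof of Lemma~\ref{lem:rep}.}
Let $Q_N:=\nu(G_N^\top G_N)^{-1}$, and let $T$ be the diagonal matrix of eigenvalues of $Q_N/N$. Then $\tr T$ is the average of the diagonal entries of $Q_N$, so \eqref{eq:Qii} gives $\E(\tr T-1)^2\le C/\nu$. Since $N\ge\nu$, Theorem~\ref{thm:HMT}(b) gives $\Prob(\|T\|\ge2e^2x^2/\nu)\le x^{-5}$ for $x\ge1$. Hence $\E\|T\|^2\le C/\nu^2$.

Write $\Gamma=\sqrt N\,\Omega K$ with $K:=(\Gamma^\top\Gamma/N)^{1/2}$. The matrix $\Omega$ is uniformly random with orthonormal columns and is independent of $(K,T)$. The law of $Q_N$ is orthogonally invariant, so $N\Omega^\top T\Omega$ has the law of an $n\times n$ corner of $Q_N$. That is the law of $Q$. Thus $\Gamma^\top T\Gamma$ has the law of $KQK$ with $K$ independent of $Q$.

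As $N\to\infty$, we have $K\to I$ in $L^q$ for every finite $q$. Also $\E\|Q\|^2<\infty$ by \eqref{eq:Qii}. Hence $KQK\to Q$ in $L^2$, which implies the claim. \qed

\paragraph{Proof of Lemma~\ref{lem:conc}.}
Condition on $T$, and set $\tau:=\tr T$ and $k:=\lfloor\tau/\|T\|\rfloor\ge\tau/(2\|T\|)$. We can write $S_N/\tau=\sum_ja_jy_jy_j^\top$, where the $y_j$ are i.i.d.\ $N(0,B)$ and $a_j=T_{jj}/\tau\le1/k$. By \eqref{eq:avg} and Theorem~\ref{thm:KL},
\[
\E\big[\|S_N-\tau B\|^2\mid T\big]\le C\beta_1^2\tau^2\Big(\frac rk+\frac{r^2}{k^2}\Big)\le C\beta_1^2\big(r\tau\|T\|+r^2\|T\|^2\big).
\]
The bounds of Lemma~\ref{lem:rep} give $\E\|S_N-B\|^2\le C\beta_1^2(r/\nu+r^2/\nu^2+1/\nu)\le C\sigma^2$. Now let $N\to\infty$. \qed

\subsection{Estimating the resolvent near the gap}

We prove Lemma~\ref{lem:local}. We use the self-consistent equation and the Cauchy--Schwarz argument of Silverstein and Bai \cite{SB}. Errors are measured by a function adapted to the hyperbolic metric, as in Froese, Hasler and Spitzer \cite{FHS}. The constants $C$ below do not depend on $c_0$, once $c_0$ is small.

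\paragraph{The equation.}
Put $\omega:=1+\ii t$, $z:=z_t$ and $Z:=S(S-zI)^{-1}$. Let $w$ be the square root of $z$ in the first quadrant. By \eqref{eq:zt}, we have $1/2\le|w|\le2$ and $t/3\le\im w\le t$. The function $\psi(x):=w/(1-zx)$ satisfies $\psi(0)=w$ and, for $x\ge0$,
\begin{equation}\label{eq:ward}
\im\psi(x)=|\psi(x)|^2\,(|w|^{-2}+x)\im w\ge\frac t{12}|\psi(x)|^2 .
\end{equation}
In particular $|\psi(x)|\le12/t$.

For a set $\cI$ of indices, let $H_\cI:=\frac1\nu\sum_{j\notin\cI}\beta_j^{-1}\xi_j\xi_j^\top$. This $m\times m$ matrix has a kernel of dimension $\nu+|\cI|$. Since $Z^{-1}=I-\frac z\nu X^\top X$, the Schur complement formula gives
\begin{equation}\label{eq:schur}
\big[(Z_{\cI\cI})^{-1}\big]_{ij}=\mathbf 1_{i=j}-\frac{w}{\nu\sqrt{\beta_i\beta_j}}\,\xi_i^\top\psi(H_\cI)\xi_j\qquad(i,j\in\cI).
\end{equation}
Define
\[
\mu:=\frac1\nu\tr\psi(H_\emptyset),\qquad\bar\mu_i:=\frac1\nu\tr\psi(H_{\{i\}}),\qquad\mu_i:=\frac1\nu\xi_i^\top\psi(H_{\{i\}})\xi_i .
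\]
All three lie in the upper half-plane, and the kernels alone give $\im\mu,\im\bar\mu_i\ge t/3$. By \eqref{eq:schur}, $Z_{ii}=\beta_i/(\beta_i-w\mu_i)$, so $\omega_i(t)=w\mu_i$. The nonzero eigenvalues of $H_\emptyset$ are the numbers $1/s_k$, so $\mu=w+\frac w\nu\tr Z$. With $\mu_*:=\omega/w=w\theta(\omega)$, we obtain
\begin{equation}\label{eq:sc}
\mu=w+\frac1\nu\sum_i\frac{\beta_i}{\beta_i/w-\mu_i},\qquad
\mu_*=w+\frac1\nu\sum_i\frac{\beta_i}{\beta_i/w-\mu_*}.
\end{equation}
Since $\theta(1)$ is real, \eqref{eq:theta} gives $|\im\theta(\omega)|\le\alpha t$. Hence
\begin{equation}\label{eq:imstar}
|\im\mu_*-\im w|\le3\alpha t,\qquad\im\mu_*\le2t .
\end{equation}

\paragraph{Contraction.}
For $\im\zeta>0$, let $D(\zeta):=|\zeta-\mu_*|^2/\im\zeta$. Because $\im(\beta_i/w)<0$, the equations \eqref{eq:sc} imply
\[
\im\mu\ge\frac1\nu\sum_i\frac{\beta_i\im\mu_i}{|\beta_i/w-\mu_i|^2},\qquad
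\mu-\mu_*=\frac1\nu\sum_i\frac{\beta_i(\mu_i-\mu_*)}{(\beta_i/w-\mu_i)(\beta_i/w-\mu_*)}.
\]
By Cauchy--Schwarz,
\[
D(\mu)\le\frac1\nu\sum_i\frac{|w|^2\beta_i}{|\beta_i-\omega|^2}\,D(\mu_i).
\]
The coefficients are deterministic and sum to at most $4\alpha$. Therefore
\begin{equation}\label{eq:contract}
\E D(\mu)\le4\alpha\max_i\E D(\mu_i).
\end{equation}

\paragraph{Fluctuation.}
We have $\psi(x)=-w^{-1}(x-1/z)^{-1}$ and $|\im(1/z)|\ge ct$. Theorem~\ref{thm:rankone} gives $|\mu-\bar\mu_i|\le C/(\nu t)$. By \eqref{eq:narrow} this is at most $C\alpha t$, so $\im\bar\mu_i\ge\frac12\im\mu$. It follows that
\[
D(\bar\mu_i)\le4D(\mu)+C/(\nu t).
\]
Let $\E_i$ denote expectation over $\xi_i$. Given $H_{\{i\}}$, with eigenvalues $x_k$, we have $\mu_i=\frac1\nu\sum_k\psi(x_k)\gamma_k^2$ for independent standard Gaussians $\gamma_k$. Expanding the fourth moment and using \eqref{eq:ward},
\[
\big(\E_i|\mu_i-\bar\mu_i|^4\big)^{1/2}\le\frac C{\nu^2}\sum_k|\psi(x_k)|^2\le\frac{C\im\bar\mu_i}{\nu t}.
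\]
Also $\im\mu_i/\im\bar\mu_i=\sum_ka_k\gamma_k^2$, where $(a_k)$ is a probability vector with $a_k\le36/(\nu t^2)\le1/10$. By \eqref{eq:avg},
\[
\E_i(\im\mu_i)^{-2}\le(\im\bar\mu_i)^{-2}\,\E(\chi^2_{10}/10)^{-2}\le C(\im\bar\mu_i)^{-2}.
\]
Cauchy--Schwarz now gives
\[
\E_iD(\mu_i)\le C\Big(D(\bar\mu_i)+\frac1{\nu t}\Big)\le C\Big(D(\mu)+\frac1{\nu t}\Big).
\]
The variable $D(\mu)$ is bounded, since $|\mu|\le12m/(\nu t)$ and $\im\mu\ge t/3$. We can therefore insert the last display into \eqref{eq:contract} and absorb $C\alpha\,\E D(\mu)$ into the left side. This yields
\begin{equation}\label{eq:D}
\E D(\mu)\le\frac{C\alpha}{\nu t},\qquad\E D(\mu_i)\le\frac C{\nu t}.
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:imstar}, $|\zeta-\mu_*|^2\le D(\zeta)(2t+|\zeta-\mu_*|)$. Hence
\[
|\zeta-\mu_*|\le D(\zeta)+\sqrt{2tD(\zeta)} .
\]
If $D(\mu_i)\le a^2t/100$, then $|\omega_i(t)-\omega|=|w||\mu_i-\mu_*|\le at$. Markov's inequality and \eqref{eq:D} prove \eqref{eq:loc1}.

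Since $1/\nu\le\alpha t^2$, the same display and \eqref{eq:D} give $\E|\mu-\mu_*|\le C\alpha t$. Together with \eqref{eq:imstar} and the identity in \eqref{eq:ward}, this shows that
\[
C\alpha t\ge\E(\im\mu-\im w)=\frac1\nu\,\E\sum_k\im\psi(1/s_k)\ge\frac t{12\nu}\,\E\sum_k\frac{s_k}{|s_k-z|^2}.
\]
Take $t=h$. By \eqref{eq:zt}, $|s-z_h|\le3\eta(s)$ for real $s$, and \eqref{eq:loc2} follows. \qed

\subsection{Estimating the smoothed projection}

By \eqref{eq:zt}, we may assume that $|x_0-1|\le1/16$.

\paragraph{Proof of Lemma~\ref{lem:diag}.}
Let $\pi_i$ be the spectral measure of $S$ at the coordinate vector $e_i$, so that $F_{ii}=\int f\,d\pi_i$. It suffices to show that, with probability at least $1-C\alpha$, we have $\pi_i(f\ne P_{ii})\le1/8$ for all $i$.

If $i$ is not near, then $f(s)=P_{ii}$ whenever $|s-\beta_i|\le1/8$. Moreover,
\[
\int(s-\beta_i)^2\,d\pi_i=\|(S-B)e_i\|^2\le\Delta^2 .
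\]
So all these indices satisfy the claim if $\Delta^2\le1/512$. By Lemma~\ref{lem:conc}, this fails with probability at most $C\sigma^2\le C\alpha$.

If $i$ is near, write $d_i=\pm t$ with $h\le t\le1/4$. Suppose that $|\omega_i(t)-1-\ii t|\le at$, where $a$ is a small absolute constant. Since $S(S-z_tI)^{-1}=I+z_t(S-z_tI)^{-1}$,
\[
\int\frac t{s-z_t}\,d\pi_i=\frac{\omega_i(t)}{z_t}\cdot\frac t{\beta_i-\omega_i(t)}=\frac1{\pm1-\ii}+O(a+\alpha).
\]
By \eqref{eq:zt}, replacing $z_t$ by $x_0+\ii t$ changes the integrand by $O(\alpha)$. Put $y:=\pm(s-x_0)/t$ and take real parts to get
\[
\int\frac y{1+y^2}\,d\pi_i\ge\frac12-C(a+\alpha).
\]
The integrand is at most $1/2$ everywhere, and at most $2/5$ where $y\le1/2$. Hence $\pi_i(y\le1/2)\le1/8$ if $a$ and $c_0$ are small. Where $y>1/2$, we have $f(s)=P_{ii}$.

By \eqref{eq:loc1}, our supposition fails for some near index with probability at most $\sum_{i\text{ near}}C/(\nu d_i^2)\le C\alpha$. \qed

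\paragraph{Proof of Lemma~\ref{lem:off}.}
We first work with $S_N$ from Lemma~\ref{lem:rep}. Write $S_N=U\Diag(s_k)U^\top$, and put
\[
\eta_k:=\eta(s_k),\qquad\Delta_N:=\|S_N-B\|,\qquad\Phi(S_N):=\sum_k\frac{s_k}{\eta_k^2}+\beta_1(\tr S_N+\tr B).
\]
Changing the signs of columns of $\Gamma$ shows that $\E[f(S_N)\mid T]$ is diagonal. So the off-diagonal part of $f(S_N)$ has norm at most $2\|f(S_N)-\E[f(S_N)\mid T]\|$.

Apply Theorem~\ref{thm:MP} conditionally on $T$, with the Daleckii--Krein formula for the derivative of a matrix function. The expected norm of the off-diagonal part is then at most $2\pi\,\E\|L\circ V\|$. Here $\circ$ is the entrywise product,
\[
L_{kl}:=\frac{f(s_k)-f(s_l)}{s_k-s_l},\qquad V:=U^\top B^{1/2}(\Gamma')^\top T\Gamma B^{1/2}U,
\]
$L_{kl}:=f'(s_k)$ if $s_k=s_l$, and $\Gamma'$ is an independent copy of $\Gamma$. We claim that
\begin{equation}\label{eq:L}
|L_{kl}|\le2/\max\{\eta_k,\eta_l\}.
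\end{equation}
If the maximum equals $h$, this follows from $0\le f'\le2/h$. If it equals $|s_k-x_0|>h$, say, then either $L_{kl}=0$ or $|s_k-s_l|\ge\eta_k/2$.

Condition on $(T,\Gamma)$. Then $V$ is a centered Gaussian matrix. Its covariance is the tensor product of $\bar B:=U^\top BU$, acting on the row index, and
\[
U^\top B^{1/2}\Gamma^\top T^2\Gamma B^{1/2}U\preceq\|T\|\Diag(s_l),
\]
acting on the column index. The expected value of a seminorm of a centered Gaussian vector increases with its covariance. So we may replace $V$ by $\|T\|^{1/2}\bar B^{1/2}G'\Diag(\sqrt{s_l})$, with $G'$ standard Gaussian. We split the rows into two groups.

\emph{Rows with $s_k\ge1/4$.} The corresponding principal submatrix of $\bar B$ is at most $(1+4\Delta_N)\Diag(s_k)$. Increase the covariance again and use \eqref{eq:L}. Up to the factor $C\sqrt{\|T\|(1+\Delta_N)}$, these rows are dominated by a Gaussian matrix with independent entries of variances
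\[
b_{kl}^2:=s_ks_l/\max\{\eta_k,\eta_l\}^2 .
\]
If $s_k\le4$, then $\sum_lb_{kl}^2\le4\sum_ls_l/\eta_l^2$ and $s_k^2/\eta_k^2\le4s_k/\eta_k^2$. If $s_k>4$, then $\eta_k\ge s_k/2$, so $\sum_lb_{kl}^2\le\tr S_N$ and $s_k^2/\eta_k^2\le s_k$. Thus every row and column sum of $(b_{kl}^2)$ is at most $4\Phi(S_N)$, and
\[
\sum_{k,l}b_{kl}^4\le\Big(\sum_k\frac{s_k^2}{\eta_k^2}\Big)^2\le16\,\Phi(S_N)^2 .
\]
By Theorem~\ref{thm:Latala}, these rows contribute at most $C\sqrt{\|T\|(1+\Delta_N)\Phi(S_N)}$.

\emph{Rows with $s_k<1/4$.} Here $L_{kl}=0$ unless $s_l\ge1/2$, and there are at most $2\tr S_N$ such columns. On them,
\[
L_{kl}\sqrt{s_l}=\sum_{q\ge0}s_k^q\cdot f(s_l)s_l^{-q-1/2}.
\]
The $q$-th term acts by left and right multiplication with diagonal matrices, whose norms have product at most $\sqrt2\cdot2^{-q}$. By Theorem~\ref{thm:HMT}(a), these rows contribute at most
\[
C\|T\|^{1/2}\big(\sqrt{\tr B}+\sqrt{\beta_1\tr S_N}\big)\le C\sqrt{\|T\|\Phi(S_N)} .
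\]

Adding the two groups and applying H\"older's inequality,
\[
\E\|L\circ V\|\le C\big(\E\|T\|^2\big)^{1/4}\big(\E(1+\Delta_N)^2\big)^{1/4}\big(\E\Phi(S_N)\big)^{1/2}.
\]
Let $N\to\infty$ using Lemma~\ref{lem:rep}. By Lemma~\ref{lem:conc}, $\E(1+\Delta)^2\le C$. By \eqref{eq:loc2} and \eqref{eq:Qii}, $\E\Phi(S)\le C\alpha\nu$. Hence $\E\|F-F_0\|\le C\nu^{-1/2}\sqrt{\alpha\nu}=C\sqrt\alpha$. \qed

\section{Lower bound estimations}\label{sec:lowerproofs}

\subsection{The error caused by unknown eigenvectors}

We use twice that the spectral norm of a matrix is at least the Euclidean norm of any row or column. We also use Jensen's inequality in the form
\begin{equation}\label{eq:jensen}
\E\Big(\sum_j|Y_j|^2\Big)^{1/2}\ge\Big(\sum_j(\E|Y_j|)^2\Big)^{1/2}.
\end{equation}

\paragraph{Proof of Lemma~\ref{lem:L1}.}
Apply Lemma~\ref{lem:reflect} to the matrix whose inverse is $B':=\Diag(2\beta_1,\beta_2,\dots,\beta_n)$. Its orthogonal conjugates lie in the reduced class, and its stable rank parameter is $(r+1)/2\le r$. In this proof $S$ and $\Xi$ refer to $B'$.

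By Lemma~\ref{lem:conc}, the event $\mathcal E:=\{\|S\|\le C\beta_1\}$ has probability at least $3/4$ for a suitable $C$. By \eqref{eq:Qij}, $\E[\mathbf 1_{\mathcal E}|Q_{1j}|]\ge c/\sqrt\nu$ for $j\ge2$. For these $j$,
\[
|(B'_pS-SB'_p)_{1j}|=\big(2\beta_1-(B_p')_{jj}\big)|S_{1j}|\ge\beta_1\sqrt{\beta_1\beta_j}\,|Q_{1j}| .
\]
Using \eqref{eq:comm} with $\phi(s)=s$, and then \eqref{eq:jensen},
\[
\E\,\Xi\ge c\,\E\Big[\mathbf 1_{\mathcal E}\Big(\sum_{j\ge2}\beta_1\beta_jQ_{1j}^2\Big)^{1/2}\Big]\ge c\Big(\frac1\nu\sum_{j\ge2}\beta_1\beta_j\Big)^{1/2}=c\beta_1\sqrt{\frac{r-1}\nu}.
\]
This proves the lemma. \qed

\paragraph{Proof of Lemma~\ref{lem:L3}.}
Use the notation of the proof of Lemma~\ref{lem:local} with $t=h$. The matrix $Z=S(S-z_hI)^{-1}$ is complex symmetric, and $\|Z\|\le C/h$. We claim that
\begin{equation}\label{eq:Zij}
\E|Z_{ij}|\ge\frac c{\sqrt\nu\,|d_id_j|}\qquad\text{for distinct near indices }i,j .
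\end{equation}

By \eqref{eq:loc1} with $a=1$, both $|\omega_i(h)-1|$ and $|\omega_j(h)-1|$ are at most $2h$ with probability at least $1-C\alpha\ge3/4$. Since $h\le|d_i|,|d_j|$ and $\beta_i,\beta_j\ge3/4$, on this event
\[
|Z_{ii}|\ge\frac1{4|d_i|},\qquad|Z_{jj}|\ge\frac1{4|d_j|}.
\]
Next let $\cI=\{i,j\}$ and condition on $H_\cI$. Let $u,v$ be the components of $\xi_i,\xi_j$ in its kernel, which has dimension $\nu+2$. Then $\xi_i^\top\psi(H_\cI)\xi_j$ equals $w\langle u,v\rangle$ plus a term independent of $(u,v)$. By \eqref{eq:schur} and \eqref{eq:anti}, with probability at least $9/10$,
\[
\frac{|Z_{ij}|}{|Z_{ii}Z_{jj}-Z_{ij}^2|}\ge\frac c{\sqrt\nu}.
\]

Both events occur with probability at least $1/2$. Suppose they do. If $|Z_{ij}|^2\le\frac12|Z_{ii}Z_{jj}|$, the last two displays give $|Z_{ij}|\ge c/(\sqrt\nu|d_id_j|)$. Otherwise $|Z_{ij}|\ge c|d_id_j|^{-1/2}$. This implies the same bound, because $\nu|d_id_j|\ge\nu h^2\ge1$. So \eqref{eq:Zij} holds.

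For $i\le p<j$, we have $(B_pZ-ZB_p)_{ij}=\beta_iZ_{ij}$ with $\beta_i\ge1$. Apply \eqref{eq:jensen} to the near entries of row $p$ and of column $p+1$ of this block. Since $|d_p|=|d_{p+1}|=h$,
\[
\E\|B_pZ-ZB_p\|\ge\frac c{h\sqrt\nu}\max\Big\{\sum_{j>p,\ j\text{ near}}d_j^{-2},\ \sum_{i\le p,\ i\text{ near}}d_i^{-2}\Big\}^{1/2}.
\]
Lemma~\ref{lem:reflect} and the bound $\|Z\|\le C/h$ finish the proof. \qed

\subsection{The error caused by the unknown smallest eigenvalue}

If $u_n$ were known, all $m$ samples would carry information about $\lambda_n$. We show that averaging over the eigenvectors cancels the contribution of $n-1$ of them. Integration by parts on the orthogonal group also underlies the bounds of \cite{Wahl}. Here the direction of rotation depends on the data.

\paragraph{Proof of Lemma~\ref{lem:L2}.}
For $b\in[\frac32\beta_1,2\beta_1]$, let $\E_b$ denote expectation when the inverse covariance is $\Diag(b,\beta_2,\dots,\beta_n)$. Let $\varphi(X)\in[0,1]$ be measurable, with $\varphi(XU)=\varphi(X)$ for all orthogonal $U$. Put $e(b):=\E_b\varphi$. We first show that
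\begin{equation}\label{eq:power}
|e'(b)|\le C\sqrt\nu/\beta_1 .
\end{equation}

Let $W=X^\top X$. Differentiating the Gaussian density gives $2b\,e'(b)=\E_b[\varphi\cdot(m-bW_{11})]$. From $WS=\nu I$ we get
\begin{equation}\label{eq:W11}
bW_{11}=\frac\nu{Q_{11}}-b\sum_{j\ge2}W_{1j}\frac{S_{1j}}{S_{11}}.
\end{equation}
Fix $j\ge2$, and let $\partial$ denote the derivative along the rotation that turns column $1$ of $X$ towards column $j$. Then
\[
\partial W_{11}=-\partial W_{jj}=2W_{1j},\qquad\partial S_{11}=2S_{1j},\qquad\partial S_{1j}=S_{jj}-S_{11}.
\]
So the logarithm of the density has derivative $-(b-\beta_j)W_{1j}$, and
\[
\partial\frac{S_{1j}}{S_{11}}=v_j-1,\qquad v_j:=\frac{S_{jj}}{S_{11}}-\frac{2S_{1j}^2}{S_{11}^2}.
\]
Since $S$ is PD, $|v_j|\le S_{jj}/S_{11}=\beta_jQ_{jj}/(bQ_{11})$. By \eqref{eq:Qii} and Cauchy--Schwarz, $\E_b|v_j|\le C\beta_j/b$.

Lebesgue measure and $\varphi$ are invariant under the rotation. Integrating by parts on each of its circular orbits gives
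\[
(b-\beta_j)\,\E_b\Big[\varphi\,W_{1j}\frac{S_{1j}}{S_{11}}\Big]=\E_b[\varphi\cdot(v_j-1)].
\]
The integrand on the left is integrable because $|S_{1j}/S_{11}|^2\le S_{jj}/S_{11}$. Substitute this into \eqref{eq:W11} and write $m=(\nu+1)+(n-1)$. The result is
\[
2b\,e'(b)=\E_b\Big[\varphi\cdot\Big(\nu+1-\frac\nu{Q_{11}}\Big)\Big]+\sum_{j\ge2}\E_b\Big[\varphi\cdot\frac{bv_j-\beta_j}{b-\beta_j}\Big].
\]
The first term has modulus at most $\sqrt{2(\nu+1)}$, since $\nu/Q_{11}\sim\chi^2_{\nu+1}$. Since $b-\beta_j\ge\beta_1/2$, the sum has modulus at most $C(r-1)\le C$. This proves \eqref{eq:power}.

Take $b_1:=2\beta_1$ and $b_0:=(2-c/\sqrt\nu)\beta_1$. By \eqref{eq:power}, we can choose $c\le1/2$ so that $e(b_1)-e(b_0)\le1/2$ for every such $\varphi$. Given an estimator $\Psi$, let
\[
\varphi(X):=\Prob_U\big(\|\Psi(XU^\top)\|\ge(b_0+b_1)/2\big),
\]
where $U$ is Haar orthogonal. The target has norm $b$. So the errors of $\Psi$, averaged over $U$, are at least $\frac{b_1-b_0}2\,e(b_0)$ at $b_0$ and at least $\frac{b_1-b_0}2\,(1-e(b_1))$ at $b_1$. Their sum is at least $(b_1-b_0)/4$, which proves the lemma. \qed

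\section{Conclusion, limitations, and future work}

For Gaussian sampling and for sketches of tall matrices, the optimal spectral-norm error of a low-rank inverse approximation has order $\rho_{m-n}$. The bound of \cite{TV} can be improved down to this level by a scalar rescaling, and its condition on $\|E\|$ can be dropped. No estimator and no adaptive sketch can improve it by more than a further constant factor.

Our results concern expected errors, and we have not optimized the constants. The upper bound uses Gaussian rows. Theorem~\ref{thm:sketch} gives no quantitative bound on the number of rows of $M$, and it does not cover algorithms that also multiply $M$ from the right. It would be useful to know whether Rademacher or sparse sketches attain the same rate when $m-n$ is bounded.

\appendix

\section{Some classical bounds}\label{app}

We state here the external results used in the proofs.

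\begin{theorem}[{\cite[Theorem 4 and Corollary 2]{KL}}]\label{thm:KL}
Let $y_1,\dots,y_k$ be i.i.d.\ $N(0,\Sigma)$, and let $r(\Sigma):=\tr\Sigma/\|\Sigma\|$. For $q\in\{1,2\}$,
\[
\Big(\E\Big\|\frac1k\sum_jy_jy_j^\top-\Sigma\Big\|^q\Big)^{1/q}\asymp\|\Sigma\|\Big(\sqrt{\frac{r(\Sigma)}k}+\frac{r(\Sigma)}k\Big).
\]
\end{theorem}

\begin{theorem}[{\cite[Propositions 10.1 and 10.4]{HMT}}]\label{thm:HMT}
Let $G$ be a standard Gaussian matrix.

(a) For fixed matrices $M_1,M_2$, we have $\E\|M_1GM_2\|\le\|M_1\|\|M_2\|_F+\|M_1\|_F\|M_2\|$.

(b) If $G$ has size $(N+\nu)\times N$ with $N\ge2$ and $\nu\ge4$, then for $x\ge1$,
\[
\Prob\Big(\|G^\dagger\|\ge\frac{e\sqrt{N+\nu}}{\nu+1}\,x\Big)\le x^{-(\nu+1)}.
\]
\end{theorem}

\begin{theorem}[{Maurey--Pisier \cite[Theorem 2.2]{Pisier}}]\label{thm:MP}
Let $\mathcal F$ be a bounded $C^1$ map from $\R^d$ to a finite-dimensional normed space, with derivative $d\mathcal F$. For independent standard Gaussian vectors $\Gamma,\Gamma'$,
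\[
\E\|\mathcal F(\Gamma)-\E\mathcal F(\Gamma)\|\le\frac\pi2\,\E\|d\mathcal F(\Gamma)[\Gamma']\| .
\]
\end{theorem}

\begin{theorem}[{\cite{Latala}}]\label{thm:Latala}
If $Y$ has independent $N(0,b_{kl}^2)$ entries, then
\[
\E\|Y\|\le C\Big[\max_k\Big(\sum_lb_{kl}^2\Big)^{1/2}+\max_l\Big(\sum_kb_{kl}^2\Big)^{1/2}+\Big(\sum_{k,l}b_{kl}^4\Big)^{1/4}\Big].
\]
\end{theorem}

\begin{theorem}[{\cite[Lemma 2.6]{SB}}]\label{thm:rankone}
If $H,H'$ are real symmetric, $H-H'$ has rank one, and $\zeta\notin\R$, then
\[
|\tr(H-\zeta I)^{-1}-\tr(H'-\zeta I)^{-1}|\le1/|\im\zeta| .
\]
\end{theorem}

\begin{theorem}[{\cite{DEL}}]\label{thm:DEL}
Fix $m$ and $n$. As $\ell\to\infty$, the upper left $m\times n$ block of an $\ell\times\ell$ Haar orthogonal matrix, multiplied by $\sqrt\ell$, converges in total variation to a standard Gaussian matrix.
\end{theorem}

\end{document}
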